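# The Test-Negative Design under Interference: Direct Effects from a Single Epidemic with Monotone Pairwise Transmission

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of the test-negative design, including recent sensitivity analyses for unmeasured confounding, usually assume that one person's vaccination does not affect another's infection. In an epidemic, however, one vaccination can change the outcomes of most of the population. We show that the direct effect of vaccination can still be estimated from a single epidemic without contact data. The effect is averaged over both vaccinated and unvaccinated people, with everyone else's vaccination held at its realized value. We assume that transmission is pairwise and monotone in vaccination and infection time, and that vaccinations are conditionally independent with probabilities bounded away from 0 and 1. The network is arbitrary and may be critical.

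With $N$ people, $D$ time periods and known vaccination probabilities, inverse probability weighting has mean squared error $O\{D\log^2(3DN)/N\}$. In a balanced trial with $N\ge5D$, no estimator based on vaccination and infection indicators improves on the order $\sqrt D/N$ in the worst case. The final outcome of an SIR or SEIR epidemic on a static network corresponds to $D=1$, so its minimax rate is parametric up to logarithms.

For test-negative designs with conditionally independent testing, we deduce finite-sample confidence bounds for the direct causal odds ratio under the sensitivity model of Kundu, Ding, Wang and Li. We also give an explicit condition, requiring large cell counts and a small testing fraction, under which conventional confidence bounds remain asymptotically valid without any correction for interference.

## 1. Introduction

The test-negative design compares the vaccination histories of patients who test positive for a pathogen with those of patients who test negative. It is a standard source of evidence on influenza and COVID-19 vaccines (Jackson and Nelson 2013). Its appeal is that people who come for a test have similar health-care-seeking behavior, although this control is likely to be incomplete (Sullivan et al. 2016). Kundu et al. (2024) quantified the consequences by deriving sharp bounds on the causal odds ratio under constraints on the remaining confounding.

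Those bounds assume no interference, which fails whenever a vaccine reduces transmission. Kundu et al. (2024) left interference as an open problem, citing difficulties of both theory and data; see also Schnitzer (2022). A test-negative study observes one epidemic, so there is no replication. It also records nothing about who met whom.

The general theory of interference does not close this gap. Hudgens and Halloran (2008) require groups that do not interact. Sävje et al. (2021) allow unknown interference and estimate an expected direct effect at rate $(d_{\rm avg}/N)^{1/2}$. Here $d_{\rm avg}$ is the average number of people with whom a person shares an influencing treatment, and in a connected epidemic it can be of order $N$. Leung (2022) requires interference to decay with network distance, and Li and Wager (2022) require anonymous neighborhood interference on a random graph. Recent minimax theory works with a specified interference graph or partition (Kandiros et al. 2026; Karwa and Airoldi 2026). Choi (2017) uses monotonicity in place of network assumptions, but bounds a different estimand, the effect attributable to the whole allocation. Eck et al. (2022) study the sign of the expected direct effect under contagion.

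In this paper, we leave the range and strength of interference unrestricted and use only the way infection spreads, along chains of monotone pairwise transmissions. Our main result compares the observed number of cases at each vaccination level with the corresponding weighted count of potential outcomes. Under conditionally independent vaccination with positivity, the mean squared difference is at most of order $D\log^2(3DN)$ times the expected number of people that the epidemic reaches. The result holds on every directed network and for every fixed set of vaccination probabilities, including those that place the population at its herd-immunity threshold. We use it to bound the minimax risk for the direct effect and to extend the sensitivity analysis of Kundu et al. (2024) to a single epidemic.

The proof builds on an idea from percolation theory. Aizenman et al. (1987) showed that the number of closed edges between two clusters is controlled by the random fluctuations seen when exploring them, and Hutchcroft (2020) developed this into a two-arm inequality for unimodular transitive graphs. Those arguments use the partition of an undirected graph into clusters. Transmission is directed, and the sets of people who could infect different targets overlap. We handle this by proving a fluctuation bound for all sets of targets simultaneously and combining it with a graph-theoretic counting argument.

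Section 2 describes the model and the estimands. Section 3 gives the main inequality and the minimax bounds. Section 4 treats the test-negative design, and Section 5 concludes. The theorems are proved in the supplementary material.

## 2. Setting, Notation, and Assumptions

### 2.1. Transmission and potential outcomes

Consider a finite population. Before the epidemic, each person $i$ receives an exposure $Z_i$ from a finite set containing $0$ and $1$. Level $0$ means unvaccinated, and the other levels may be different vaccines or doses. For an exposure vector $\mathbf z$, let $\mathbf z^{i\to a}$ be $\mathbf z$ with its $i$th entry replaced by $a$.

Times take values in $\{1,\dots,D,\infty\}$, where $\infty$ means "not during the study". The epidemic is specified by two kinds of unobserved *transmission rules*:

- $\sigma_i(b)$ is the time at which $i$, with exposure $b$, would be infected from outside the population.
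- $\phi_{ji}(t;a,b)\ge t$ is the time at which $j$, with exposure $a$ and infected at time $t$, would infect $i$ with exposure $b$.

A *chain* is a list $i_1,\dots,i_k$ of distinct people. Its arrival times under $\mathbf z$ are

$$
t_1=\sigma_{i_1}(z_{i_1}),\qquad t_{r+1}=\phi_{i_ri_{r+1}}(t_r;z_{i_r},z_{i_{r+1}}).\tag{1}
$$

The infection indicator $I_i(\mathbf z)$ equals $1$ if some chain ends at $i$ with a finite arrival time, and $0$ otherwise.

**Assumption 1 (Monotone transmission).**

(i) Each $\phi_{ji}(t;a,b)$ is nondecreasing in $t$.

(ii) Each person $i$ has a least protective level $o_i$. That is, changing the exposure of $i$ to $o_i$ never increases $\sigma_i$, $\phi_{ji}$ or $\phi_{ij}$, for any $j$ and any values of the other arguments.

Typically $o_i=0$, but the level is unknown and may vary, so a vaccine may protect some people and harm others. It may act on both susceptibility and infectiousness.

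**Example 1 (Final outcome of an epidemic).** Take a continuous-time susceptible–infectious–recovered (SIR) epidemic on a static network, or its SEIR version with a latent period. Draw an arrow $j\to i$ if $j$, once infected, would make an infectious contact with $i$ before recovering. For instance, draw it when

$$
E_{ji}\le \beta_{ji}\,\iota_j\,\psi_j(z_j)\,\chi_i(z_i).
$$

Here $E_{ji}$ is exponential, $\beta_{ji}$ is a contact rate, $\iota_j$ is an infectious period, and the infectiousness and susceptibility multipliers $\psi_j,\chi_i$ are largest at level $0$. The people who are ever infected are those reachable from the imported cases (Kenah and Robins 2007). This is our model with $D=1$, however long the epidemic lasts: set $\phi_{ji}(1;z_j,z_i)=1$ if the arrow is present and $\infty$ otherwise.

**Example 2 (A study of $D$ days).** For a discrete-time SIR or SEIR epidemic on a static network, take $\phi_{ji}(t;a,b)=t+d_{ji}(a,b)$, replacing values above $D$ by $\infty$. Assumption 1 holds if vaccination never shortens the delays $d_{ji}$. Arbitrary time-varying contacts are also compatible with Assumption 1(i) if infected people stay infectious until the study ends.

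Following Kundu et al. (2024), we allow a categorical outcome that combines infection and symptoms:

$$
Y_i(\mathbf z)=g_i\{z_i,I_i(\mathbf z)\},
$$

where the *response table* $g_i$ is arbitrary. Level $1$ denotes a test-positive illness and level $0$ a test-negative illness. The observed outcome is $Y_i=Y_i(\mathbf Z)$.

### 2.2. Direct effects

Fix a set $W$ of $N\ge1$ people, such as a stratum of the observed covariates. Infection may pass freely into and out of $W$. Each $i\in W$ has a fixed unmeasured confounder $U_i$, with values in an arbitrary set containing $0$. Define

$$
I_i^*(z)=I_i(\mathbf Z^{i\to z}),\qquad Y_i^*(z)=g_i\{z,I_i^*(z)\}.
$$

These are the outcomes of $i$ had that person alone been switched to level $z$ (Halloran and Struchiner 1995). We study

$$
\tau=\frac1N\sum_{i\in W}\{I_i^*(1)-I_i^*(0)\},\qquad
\mathrm{COR}_u=\frac{m_{11|u}\,m_{00|u}}{m_{10|u}\,m_{01|u}},\tag{2}
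$$

where $m_{zy|u}=\#\{i\in W:U_i=u,\ Y_i^*(z)=y\}$. The first is the assignment-conditional average effect of Sävje et al. (2021). Without interference, the second is the finite-population version of the causal odds ratio of Kundu et al. (2024). It is a causal risk ratio whenever $m_{10|u}=m_{00|u}$.

**Remark 1.** The estimands in (2) refer to the realized epidemic. In general, $\mathbb E\tau$ cannot be estimated consistently. If one person's vaccination decides whether a large community is ever reached, then with constant probability the data say nothing about the vaccine's effect in that community.

### 2.3. Vaccination and testing

Let $\mathcal F$ collect the transmission rules, the levels $o_i$, the response tables and the exposures of everyone outside $W$. These may have any joint distribution. Write $e_{iz}=\mathbb P(Z_i=z\mid\mathcal F)$.

**Assumption 2.** Given $\mathcal F$, the $Z_i$ for $i\in W$ are independent, and $e_{io_i}\ge\eta$ for a constant $\eta>0$.

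Section 3 uses only Assumptions 1 and 2. For the test-negative design, let $T_i$ indicate inclusion in the study. The next assumption is the counterpart of Assumption 1 in Kundu et al. (2024).

**Assumption 3.**

(i) $e_{iz}=e_z(U_i)$ for some functions $e_z$.

(ii) Given $(\mathcal F,\mathbf Z)$, the $T_i$ for $i\in W$ are independent, with $\mathbb P(T_i=1\mid\mathcal F,\mathbf Z)=s(Y_i,U_i)\le\rho$ for some function $s$ and constant $\rho\in(0,1]$.

The functions $e_z$ and $s$ are unknown. Since $U$ is arbitrary, it can encode shared household attitudes to vaccination as well as health-care-seeking behavior.

## 3. Estimating direct effects from one epidemic

### 3.1. An inequality for every network

Call $i$ *reached* if $I_i^*(o_i)=1$, which means that $i$ would be infected at some level of their own exposure. Let $K\le N$ be the number of reached people in $W$, and put

$$
L=50\,\eta^{-2}D\log^2(3DN).\tag{3}
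$$

**Theorem 1.** Under Assumptions 1 and 2, for every exposure level $z$ and all $\mathcal F$-measurable weights $w_i\in[-1,1]$,

$$
\mathbb E\left[\Big\{\sum_{i\in W}w_i\,(\mathbf 1\{Z_i=z\}-e_{iz})\,I_i^*(z)\Big\}^2\right]\le L\;\mathbb E K.\tag{4}
$$

Without interference the summands are uncorrelated, and (4) holds with $1/4$ in place of $L$. For final outcomes and fixed $\eta$, transmission therefore raises this bound by at most a squared logarithm. No condition is placed on degrees, clustering or the reproduction number. The bound scales with the size of the epidemic, so it remains informative when only a small part of the population is reached.

The difficult terms in (4) are the values $I_i^*(1)$ for infected, unvaccinated people. Vaccinating such a person can remove many downstream infections, including ones that would otherwise have come back to challenge that person. Moreover, the epidemic's size need not concentrate.

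The proof has three steps. Say that $j$ *shields* $i$ if both are uninfected but switching $j$ to $o_j$ would cause $i$ to be infected.

1. Two summands in (4) can be correlated only through configurations in which the two people shield each other.
2. With high probability, every set of $m$ uninfected people in $W$ has at most $O\{\eta^{-1}(mDK\log(3DN))^{1/2}\}$ shields in $W$. The shields lie where a forward search from the imported cases meets a backward search from the set, and nobody in this intersection is at their least protective level. A larger intersection would force an unlikely imbalance in one of the two searches.
3. Mutual shielding defines an undirected graph, and a graph whose neighborhoods grow this slowly has at most of order $LK$ edges.

**Remark 2.** Monotonicity without the chain structure does not give (4). Suppose that the unvaccinated are always infected, and that the vaccinated are all infected exactly when at most half the population is vaccinated. Take $N$ even, $e_{i1}=1/2$, $w_i=1$ and $z=1$. The sum in (4) equals $N/4$ when exactly half are vaccinated, so its second moment is at least of order $N^{3/2}$.

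### 3.2. Minimax rates

Suppose that $e_{i0}$ and $e_{i1}$ are known and at least $\eta$. Applying Theorem 1 with $w_i=\eta/e_{iz}$ shows that

$$
\hat\tau=\frac1N\sum_{i\in W}\Big(\frac{\mathbf 1\{Z_i=1\}}{e_{i1}}-\frac{\mathbf 1\{Z_i=0\}}{e_{i0}}\Big)I_i(\mathbf Z)
\quad\text{satisfies}\quad
\mathbb E(\hat\tau-\tau)^2\le\frac{4L\,\mathbb EK}{\eta^2N^2}.\tag{5}
$$

The next result compares this with the best possible estimator.

**Theorem 2.** Let $W$ be the whole population, let $N\ge5D$, and let the $Z_i$ be independent Bernoulli$(1/2)$ variables. Then

$$
\frac{\sqrt D}{480\,N}\ \le\ \inf_{\tilde\tau}\sup\ \mathbb E(\tilde\tau-\tau)^2\ \le\ \frac{3200\,D\log^2(3DN)}{N}.
$$

The infimum is over all functions of $\{Z_i,I_i(\mathbf Z)\}_{i\in W}$, and the supremum is over all transmission rules satisfying Assumption 1.

The minimax root mean squared error is thus $N^{-1/2}$ up to logarithmic factors for final outcomes, and more generally when $D$ is at most a power of $\log N$. The lower bound also shows that dependence on $D$ cannot be removed from Theorem 1.

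## 4. Sensitivity analysis under interference

### 4.1. The sensitivity model

For $z,y\in\{0,1\}$, the study observes

$$
n_{zy}=\sum_{i\in W}T_i\,\mathbf 1\{Z_i=z,Y_i=y\}.
$$

A subscript $+$ denotes a sum over the four cells, and $\hat\pi_{zy}=n_{zy}/n_+$. For a positive table $q$, let $\mathrm{OR}(q)=q_{11}q_{00}/(q_{10}q_{01})$. Define

$$
\mu_{zy|u}=e_z(u)\,s(y,u)\,m_{zy|u},\qquad \mu_{zy}=\sum_u\mu_{zy|u},\qquad \pi_{zy}=\mu_{zy}/\mu_+ .\tag{6}
$$

The $\mu_{zy}$ would be the expected counts if each person's potential outcomes were frozen at $Y_i^*(z)$ and vaccination and testing were drawn afresh. The frozen population has no interference and has the causal odds ratios in (2).

Let $\omega_u=\mu_{+|u}/\mu_+$ be the share of its tested people at confounder level $u$. When $\omega_u>0$, let $p_u$ be their table, with entries $p_{zy|u}=\mu_{zy|u}/\mu_{+|u}$. Let $p_{\ne0}$ be the table pooled over $u\ne0$. We impose the constraints of Kundu et al. (2024) on these quantities.

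**Assumption 4.** The four $\mu_{zy|0}$ are positive. For specified $\delta\in[0,1]$ and $\Gamma,\xi\in[1,\infty]$,

$$
1-\omega_0\le\delta,\qquad
\frac1\Gamma\le\frac{p_{zy|u}}{p_{zy|0}}\le\Gamma,\qquad
\frac1\xi\le\frac{\mathrm{OR}(p_{\ne0})}{\mathrm{OR}(p_0)}\le\xi .
$$

The second constraint applies to all $z,y$ and all $u$ with $\omega_u>0$. The third is dropped if $\omega_0=1$ or $\xi=\infty$.

Since the tables depend on the realized epidemic, Assumption 4 describes an event. For a positive probability table $q$, let $\mathcal B(q)$ be the set of values of $\mathrm{OR}(p_0)$ over all mixtures $q=\sum_u\omega_up_u$ that obey these constraints. Kundu et al. (2024, Theorems 1–6) bound this set in closed form when $\xi=\infty$ and by quadratic programming otherwise.

**Proposition 1.** Whenever Assumption 4 holds, $\mathrm{COR}_0\in\mathcal B(\pi)$. If also $\delta=0$, then $\mathrm{COR}_0=\mathrm{OR}(\pi)$.

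*Proof.* By (6), $\pi=\sum_u\omega_up_u$. The factors $e_z(0)$ and $s(y,0)$ cancel from $\mathrm{OR}(p_0)$, which therefore equals $\mathrm{COR}_0$. If $\delta=0$, then $\pi=p_0$. ∎

Without interference, $\pi$ is the distribution that the study samples. Under interference it is a random table of counterfactuals, in which each person's entry comes from a different epidemic. Theorem 1 is what connects it to the data.

### 4.2. Finite-sample confidence bounds

Let $\kappa\le N$ be the expected number of people in $W$ who are reached or who have $g_i(z,0)\in\{0,1\}$ for some $z\in\{0,1\}$. Only these people can appear in the table.

**Theorem 3.** Suppose that Assumptions 1–3 hold.

(i) The observed counts satisfy

$$
\mathbb E\sum_{z,y}(n_{zy}-\mu_{zy})^2\le\rho\kappa\,(1+9\rho L).\tag{7}
$$

(ii) Let $v>0$ be any constant upper bound on the right side of (7), and let $\alpha\in(0,1)$. Let $\mathcal S$ consist of the tables $x/x_+$ with $x$ positive and $\sum_{z,y}(n_{zy}-x_{zy})^2\le v/\alpha$. Then

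$$
\mathbb P\Big\{\text{Assumption 4 holds and }\mathrm{COR}_0\notin\bigcup_{q\in\mathcal S}\mathcal B(q)\Big\}\le\alpha .
$$

Since $\kappa\le N$, computing $v$ requires only $N$, $D$ and bounds on the vaccination and testing probabilities. The constants are not optimized, and these confidence bounds will be very conservative at ordinary sample sizes.

### 4.3. Validity of conventional confidence bounds

In (7), the term $\rho\kappa$ bounds the sampling noise from testing. Interference enters only the other term, which is quadratic in $\rho$. A design that enrolls a small fraction of the ill is therefore protected against interference. To make this precise, define

$$
Q(q)=n_+\sum_{z,y}\frac{(\hat\pi_{zy}-q_{zy})^2}{\hat\pi_{zy}} .
$$

On probability tables, $\{q:Q(q)\le\chi^2_{3,1-\alpha}\}$ is the elliptical confidence set that Kundu et al. (2024) derive from multinomial sampling.

**Theorem 4.** Consider a sequence of populations satisfying Assumptions 1–3. In each, let $\mathcal E$ be an event of positive probability determined by $(\mathcal F,\mathbf Z)$, on which all four $\mu_{zy}$ are at least a number $\lambda$. Suppose that

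$$
\lambda\to\infty,\qquad \frac{\rho^2L\kappa}{\lambda\,\mathbb P(\mathcal E)}\to0.\tag{8}
$$

Then, conditionally on $\mathcal E$,

$$
Q(\pi)\xrightarrow{d}\chi^2_3,\qquad
\frac{\log\mathrm{OR}(\hat\pi)-\log\mathrm{OR}(\pi)}{(\sum_{z,y}1/n_{zy})^{1/2}}\xrightarrow{d}\mathcal N(0,1).
$$

If Assumption 4 also holds on $\mathcal E$, the union of $\mathcal B(q)$ over positive probability tables with $Q(q)\le\chi^2_{3,1-\alpha}$ covers $\mathrm{COR}_0$ with asymptotic conditional probability at least $1-\alpha$. When $\delta=0$, the usual Wald interval for the log odds ratio has asymptotic conditional coverage exactly $1-\alpha$.

The event $\mathcal E$ lets us condition on a major outbreak, even one whose probability tends to zero. Suppose that $\eta$ is fixed and that $\lambda\mathbb P(\mathcal E)$ is at least a constant multiple of $\rho\kappa$. Then the second condition in (8) reduces to

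$$
\rho\,D\log^2(3DN)\to0 .
$$

For final outcomes in this regime, a testing fraction of $o(1/\log^2N)$ and growing cell counts suffice, whatever the network.

## 5. Conclusion

Under monotone pairwise transmission and conditionally independent vaccination with positivity, the final outcome of one epidemic determines the realized direct effect at nearly the parametric rate when the vaccination probabilities are known. The same inequality carries the sensitivity analysis of the test-negative design over to interference, with no need for contact data.

Our model excludes infection that requires several sources to act jointly, contact patterns that respond to the epidemic, and vaccination during the epidemic. It also excludes temporal networks on which an early recovery prevents a later transmission. Within the model, we have not determined whether the logarithms are necessary, nor closed the gap between $\sqrt D$ and $D$ in Theorem 2.

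---

# Supplementary Material

## A1. Proof of Theorem 1

Throughout this section we condition on $\mathcal F$, so that only the exposures in $W$ are random. Averaging the conditional inequality gives (4).

Call $i$ *open* under $\mathbf z$ if $z_i=o_i$. Assumption 1 has two consequences that we use repeatedly.

- Opening a person, or starting the recursion (1) earlier, never delays an arrival.
- If a list with repeated people has a finite final arrival time, its last person is infected. Indeed, arrival times are nondecreasing along the list, so erasing a loop never delays the subsequent arrivals.

For $i\ne j$, say that $j$ shields $i$ under $\mathbf z$ if $I_i(\mathbf z)=I_j(\mathbf z)=0$ and $I_i(\mathbf z^{j\to o_j})=1$. Let $H(\mathbf z)$ be the undirected graph on $W$ that joins two people when each shields the other, and let $|H(\mathbf z)|$ be its number of edges. Write $X$ for the sum inside the braces in (4). We need four lemmas.

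### A1.1. Reduction to mutual shielding

The expansion in the first lemma is a form of the discrete Skorokhod isometry (see Privault 2008). The chain structure determines which cross terms survive.

**Lemma A1.** $\mathbb EX^2\le\frac14\mathbb EK+2\,\mathbb E|H(\mathbf Z)|$.

*Proof.* Put $x_i=\mathbf 1\{Z_i=z\}-e_{iz}$ and $f_i=I_i^*(z)$. Since $f_i$ does not depend on $Z_i$ and $f_i\le I_i^*(o_i)$, the diagonal terms of $\mathbb EX^2$ total at most $\mathbb EK/4$.

For $i\ne j$, let $\mathbb E'$ and $\mathbb P'$ condition on all exposures except $Z_i$ and $Z_j$. Then $f_i$ is a function of $Z_j$ alone and $f_j$ is a function of $Z_i$ alone. Let $\mathbf z^\circ$ be the exposure vector in which both $i$ and $j$ have level $z$. By independence,

$$
\mathbb E'(x_if_ix_jf_j)=\mathbb E'(x_jf_i)\,\mathbb E'(x_if_j)=e_{iz}e_{jz}\Delta_i\Delta_j,
$$

where $\Delta_i=I_i(\mathbf z^\circ)-\mathbb E'f_i$ and $\Delta_j=I_j(\mathbf z^\circ)-\mathbb E'f_j$ lie in $[-1,1]$.

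Suppose that $i$ or $j$ is infected under $\mathbf z^\circ$. Take an infecting chain and stop it at its first visit to $\{i,j\}$, say at $i$. The stopped chain avoids $j$. Hence $f_i=1$ for every value of $Z_j$, and $\Delta_i=0$.

Suppose instead that neither is infected under $\mathbf z^\circ$. If $\Delta_i\ne0$, some level of $Z_j$ makes $f_i=1$. The level $o_j$ then does so too, and $j$ shields $i$ under $\mathbf z^\circ$. The same holds with $i$ and $j$ exchanged.

Thus $\Delta_i\Delta_j=0$ unless $\{i,j\}$ is an edge of $H(\mathbf z^\circ)$. Since $e_{iz}e_{jz}=\mathbb P'(\mathbf Z=\mathbf z^\circ)$,

$$
|\mathbb E'(x_if_ix_jf_j)|\le\mathbb P'[\{i,j\}\text{ is an edge of }H(\mathbf Z)].
$$

Take expectations and sum over ordered pairs. ∎

### A1.2. Intersections of stopping sets

Let $S$ map exposure vectors on $W$ to subsets of $W$. Call it a *stopping set* if $S(\mathbf z')=S(\mathbf z)$ whenever $\mathbf z'$ agrees with $\mathbf z$ on $S(\mathbf z)$. A union of two stopping sets is a stopping set, but their intersection need not be. The next lemma adapts the fluctuation argument of Aizenman et al. (1987) to such intersections.

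**Lemma A2.** Let $S,S',S''$ be stopping sets, evaluated at $\mathbf Z$. Put $R=S\setminus S'$ and $J=R\cap S''$. For every $a>0$,

$$
\mathbb P\big(\text{no member of }J\text{ is open, and }|J|^2>2a|R|/\eta^2\big)\le Ne^{-a}.
$$

*Proof.* We first show that, for positive functions $r_i$ with $\mathbb Er_i(Z_i)=1$,

$$
\mathbb E\prod_{i\in S\setminus S'}r_i(Z_i)=1.\tag{A1}
$$

The *cells* $\{\mathbf z':\mathbf z'\text{ agrees with }\mathbf z\text{ on }S(\mathbf z)\}$ partition the space of exposure vectors. Reweight the law of each $Z_i$ by $r_i$. This gives another product law and multiplies the probability of each cell by $\prod_{i\in S}r_i(z_i)$. The new cell probabilities sum to one, which proves (A1) when $S'$ is empty.

In general, condition on a cell of $S'$. The coordinates outside $S'$ keep their product law, and $S\setminus S'$ is a stopping set for those coordinates. The first case applies, proving (A1).

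Let $\zeta_i=\mathbf 1\{Z_i=o_i\}-e_{io_i}$ and $h>0$. A centered variable whose range has length one satisfies $\mathbb Ee^{\pm h\zeta_i}\le e^{h^2/8}$ (Hoeffding 1963). Apply (A1) to the pair $(S,S')$ with $r_i\propto e^{-h\zeta_i}$, and to the pair $(S,S'\cup S'')$ with $r_i\propto e^{h\zeta_i}$. It follows that both

$$
\exp\Big(-h\sum_{i\in R}\zeta_i-\frac{h^2|R|}8\Big)
\quad\text{and}\quad
\exp\Big(h\sum_{i\in R\setminus J}\zeta_i-\frac{h^2|R|}8\Big)
$$

have mean at most one. By the Cauchy–Schwarz inequality, so does their geometric mean:

$$
\mathbb E\exp\Big(-\frac h2\sum_{i\in J}\zeta_i-\frac{h^2|R|}8\Big)\le1.\tag{A2}
$$

Consider the part of the event in the lemma on which $|R|=k$. It is empty for $k=0$. For $k\ge1$, it implies $-\sum_{i\in J}\zeta_i\ge\eta|J|>\sqrt{2ak}$. With $h=2\sqrt{2a/k}$, the exponent in (A2) then exceeds $2a-a=a$. Markov's inequality bounds the probability of this part by $e^{-a}$. Sum over $k=1,\dots,N$. ∎

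### A1.3. Forward and backward sets

Fix a nonempty $M\subseteq W$ and $t\in\{1,\dots,D\}$. Define two subsets of the whole population.

- $F_t(\mathbf z)$ contains $j$ if, under $\mathbf z^{j\to o_j}$, some chain ends at $j$ with arrival time at most $t$.
- $B_t^M(\mathbf z)$ contains $j$ if, under $\mathbf z^{j\to o_j}$, some list of distinct people $j=i_1,\dots,i_k$ with $i_k\in M$ has a finite final arrival time when the recursion (1) is started at $t_1=t$.

In each case we call the list a *witness* for $j$. We allow $k=1$, so $M\subseteq B_t^M$. Put $F_0=\emptyset$ and

$$
R_t=W\cap(F_t\setminus F_{t-1}),\qquad J_t^M=R_t\cap B_t^M .
$$

The $F_t$ increase with $t$, and $F_D(\mathbf Z)$ is the set of reached people. Hence $\sum_t|R_t|=K$.

**Lemma A3.**

(i) $W\cap F_t$ and $W\cap B_t^M$ are stopping sets.

(ii) If no member of $M$ is infected, then no member of $J_t^M$ is open.

(iii) If $j\in W$ shields a member of $M$, then $j\in J_t^M$ for some $t$.

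*Proof.* (i) The exposures outside $W$ are fixed. It therefore suffices to prove the stopping property for $F_t$ and $B_t^M$ in the whole population.

Let $\mathbf z'$ agree with $\mathbf z$ on $F_t(\mathbf z)$. Every member of a witness for $j\in F_t(\mathbf z)$ itself belongs to $F_t(\mathbf z)$, with the initial segment as its witness. The witness for $j$ thus remains valid under $\mathbf z'$, and $F_t(\mathbf z)\subseteq F_t(\mathbf z')$.

Conversely, suppose that a witness under $\mathbf z'$ contains someone outside $F_t(\mathbf z)$, and take the first such person $i$. All earlier members have the same exposures under $\mathbf z$ and $\mathbf z'$. The initial segment ending at $i$, with $i$ opened, is then a witness for $i\in F_t(\mathbf z)$. This is a contradiction, so $F_t(\mathbf z')=F_t(\mathbf z)$.

Now let $\mathbf z'$ agree with $\mathbf z$ on $B_t^M(\mathbf z)$. Every member of a witness for $j\in B_t^M(\mathbf z)$ belongs to $B_t^M(\mathbf z)$, because its arrival time is at least $t$, and opening it and restarting the final segment at time $t$ causes no delay. Hence $B_t^M(\mathbf z)\subseteq B_t^M(\mathbf z')$.

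Conversely, suppose that a witness under $\mathbf z'$ contains someone outside $B_t^M(\mathbf z)$, and take the last such person $i$. All later members have the same exposures under both vectors. The final segment from $i$, with $i$ opened and started at time $t$, is a witness for $i\in B_t^M(\mathbf z)$. This is again a contradiction.

(ii) Suppose that $j\in F_t\cap B_t^M$ is open. Then both of its witnesses are valid under $\mathbf z$ itself. The forward witness arrives at $j$ by time $t$, so their concatenation arrives in $M$ at a finite time. Erasing loops shows that a member of $M$ is infected.

(iii) Suppose that $j$ shields $i\in M$, and take a chain that infects $i$ under $\mathbf z^{j\to o_j}$. It must contain $j$, since $i$ is uninfected under $\mathbf z$. Let $t'$ be its arrival time at $j$. Then $j\in F_{t'}$, so $j\in R_t$ for some $t\le t'$. The segment from $j$ to $i$, restarted at time $t$, shows that $j\in B_t^M$. ∎

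### A1.4. Graphs with small neighborhoods

For a set $M$ of vertices, let $\partial M$ be the set of vertices adjacent to at least one member of $M$. It may intersect $M$. The sampling step below is the standard construction of small dominating sets (Alon and Spencer 2016).

**Lemma A4.** If an undirected graph on $N$ vertices satisfies $|\partial M|^2\le A|M|$ for every $M$, then it has at most $3A(1+\log N)$ edges.

*Proof.* For $d\ge1$, let $C_d$ be the union of all vertex sets that induce a subgraph of minimum degree at least $d$. Each vertex of $C_d$ has at least $d$ neighbors in $C_d$. Form $M$ by retaining each vertex of $C_d$ independently with probability $1/d$. Each vertex of $C_d$ lies in $\partial M$ with probability at least $1-e^{-1}$. By Jensen's inequality,

$$
(1-e^{-1})^2|C_d|^2\le\mathbb E|\partial M|^2\le A\,\mathbb E|M|=A|C_d|/d .
$$

Hence $|C_d|\le3A/d$.

Now delete the vertices one at a time, always choosing one of smallest current degree. A vertex deleted at degree $k$ belongs to $C_1,\dots,C_k$. Every edge is counted in exactly one of these degrees, so the number of edges is at most

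$$
\sum_{d=1}^{N}|C_d|\le3A(1+\log N).\qquad∎
$$

### A1.5. Completion of the proof

*Proof of Theorem 1.* If the stopping set $W\cap F_D$ is empty for one exposure vector, it is empty for all of them, and $X=0$. We may therefore assume that $K\ge1$ always.

Let $\ell=\log(2DN^4)$. For each $t$ and each nonempty $M\subseteq W$, apply Lemma A2 with

$$
S=W\cap F_t,\qquad S'=W\cap F_{t-1},\qquad S''=W\cap B_t^M,\qquad a=|M|\,\ell .
$$

These are stopping sets by Lemma A3(i). The union of the resulting exceptional events has probability at most

$$
DN\sum_{m\ge1}N^me^{-m\ell}=DN\sum_{m\ge1}(2DN^3)^{-m}\le N^{-2}.
$$

Outside this union, Lemma A3(ii) gives $|J_t^M|^2\le2\ell|M||R_t|/\eta^2$ for every $t$ and every $M$ with no infected member. For such $M$, Lemma A3(iii) and the Cauchy–Schwarz inequality bound its neighborhood in $H(\mathbf Z)$:

$$
|\partial M|^2\le\Big(\sum_{t=1}^D|J_t^M|\Big)^2\le D\sum_{t=1}^D|J_t^M|^2\le\frac{2D\ell K}{\eta^2}\,|M| .
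$$

Infected people are isolated in $H(\mathbf Z)$, so the final bound holds for every $M\subseteq W$. Lemma A4 now gives

$$
2|H(\mathbf Z)|\le12\eta^{-2}D\ell(1+\log N)K .
$$

On the exceptional event we use $2|H(\mathbf Z)|\le N^2$, which contributes at most $1\le\mathbb EK$ to the expectation. By Lemma A1,

$$
\mathbb EX^2\le\Big\{\frac54+12\eta^{-2}D\ell(1+\log N)\Big\}\mathbb EK .
$$

Finally, $\ell\le4\log(3DN)$ and $1\le1+\log N\le\log(3DN)$. The factor in braces is therefore at most $L$. ∎

## A2. Proof of Theorem 2

The upper bound is (5) with $\eta=1/2$ and $K\le N$.

For the lower bound, we draw the transmission rules from a prior, independently of $\mathbf Z$. The worst-case risk of any estimator is at least the expected posterior variance of $\tau$. In both constructions $o_i=0$ for all $i$, and any rule not specified equals $\infty$.

**The case $D=1$.** Set $\sigma_i(0)=1$, and let the $\sigma_i(1)$ be independent and uniform on $\{1,\infty\}$. The data reveal nothing about $\sigma_i(1)$ for an unvaccinated person. The expected posterior variance is $N^{-2}(N/2)(1/4)=1/(8N)$.

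**The case $D\ge2$.** Form disjoint blocks of $4D+1$ people, leaving anyone else uninfected. Since $N\ge5D$, there are at least $N/(10D)$ blocks. A block consists of *relays* $r_0,\dots,r_{2D}$ and *gates* $i_1,\dots,i_{2D}$. It has its own independent fair bit $\theta$, and $r_0$ is infected from outside at time $1+\theta$. For $k=1,\dots,2D$, the rules are:

- $r_{k-1}$ infects $r_k$ after one period.
- $r_{k-1}$ infects $i_k$ without delay if $i_k$ is unvaccinated.
- $i_k$ infects $r_k$ without delay.
- $r_{2D}$ infects $i_k$ without delay, whatever its vaccination status.

Times above $D$ are replaced by $\infty$. These rules satisfy Assumption 1. The exposures of the relays play no role, so relays contribute zero to $\tau$.

Let $V$ be the number of vaccinated gates in a block. Each vaccinated gate delays the infection by one period, so $r_{2D}$ is infected exactly when $1+\theta+V\le D$. A vaccinated gate is infected exactly when $r_{2D}$ is.

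Suppose that $V=D-2$. Then everyone in the block is infected for either value of $\theta$, so $\theta$ remains fair under the posterior. The vaccinated gates have $I_i^*(1)=I_i^*(0)=1$. Each of the $D+2$ unvaccinated gates has $I_i^*(0)=1$ and $I_i^*(1)=1-\theta$. The block therefore contributes $-(D+2)\theta$ to $N\tau$, with posterior variance $(D+2)^2/4$. Moreover,

$$
\mathbb P(V=D-2)=4^{-D}\binom{2D}{D}\frac{D(D-1)}{(D+1)(D+2)}\ge\frac1{2\sqrt D}\cdot\frac16 .
$$

The blocks are independent under the posterior, so their variances add. The expected posterior variance of $\tau$ is at least

$$
\frac1{N^2}\cdot\frac N{10D}\cdot\frac1{12\sqrt D}\cdot\frac{D^2}4=\frac{\sqrt D}{480\,N}.\qquad∎
$$

## A3. Proofs of Theorems 3 and 4

Let $\nu_{zy}=\mathbb E(n_{zy}\mid\mathcal F,\mathbf Z)$. Both proofs use the following lemma.

**Lemma A5.** Under Assumptions 1–3,

$$
\mathbb E\mu_+=\mathbb E\nu_+\le\rho\kappa,\qquad \mathbb E\sum_{z,y}(\nu_{zy}-\mu_{zy})^2\le9\rho^2L\kappa .
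$$

*Proof.* Fix a cell $(z,y)$, and put

$$
a_i=\mathbf 1\{g_i(z,0)=y\},\qquad b_i=\mathbf 1\{g_i(z,1)=y\}-a_i .
$$

Then $\mathbf 1\{Y_i^*(z)=y\}=a_i+b_iI_i^*(z)$. Since $Y_i=Y_i^*(z)$ when $Z_i=z$,

$$
\nu_{zy}-\mu_{zy}=\sum_{i\in W}s(y,U_i)\,(\mathbf 1\{Z_i=z\}-e_{iz})\,\{a_i+b_iI_i^*(z)\}.
$$

Every summand has mean zero, so $\mathbb E\mu_+=\mathbb E\nu_+$. A person with $Z_i,Y_i\in\{0,1\}$ is either infected, and hence reached, or has $g_i(Z_i,0)\in\{0,1\}$. Thus $\mathbb E\nu_+\le\rho\kappa$.

Given $\mathcal F$, the terms involving $a_i$ are independent and centered. Their sum has second moment at most $\rho^2\kappa/4$. The sum of the terms involving $b_i$ has second moment at most $\rho^2L\kappa$, by Theorem 1 with $w_i=s(y,U_i)b_i/\rho$. Summing over the four cells gives at most $8\rho^2\kappa(1/4+L)\le9\rho^2L\kappa$. ∎

*Proof of Theorem 3.* Given $(\mathcal F,\mathbf Z)$, the count $n_{zy}$ is a sum of independent Bernoulli variables, with mean $\nu_{zy}$ and variance at most $\nu_{zy}$, while $\mu_{zy}$ is constant. Therefore

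$$
\mathbb E\sum_{z,y}(n_{zy}-\mu_{zy})^2\le\mathbb E\nu_++\mathbb E\sum_{z,y}(\nu_{zy}-\mu_{zy})^2,
$$

and (i) follows from Lemma A5.

By Markov's inequality, $\sum_{z,y}(n_{zy}-\mu_{zy})^2\le v/\alpha$ with probability at least $1-\alpha$. When this inequality and Assumption 4 both hold, we have $\pi\in\mathcal S$, and Proposition 1 gives $\mathrm{COR}_0\in\mathcal B(\pi)$. This proves (ii). ∎

*Proof of Theorem 4.* By Lemma A5, $\lambda\mathbb P(\mathcal E)\le\mathbb E\mu_+\le\rho\kappa$. Condition (8) therefore implies $\rho L\to0$, and hence $\rho\to0$. By Lemma A5, (8) and Markov's inequality, there is a sequence $\varepsilon\to0$ such that

$$
\mathcal E'=\mathcal E\cap\Big\{\sum_{z,y}(\nu_{zy}-\mu_{zy})^2\le\varepsilon\lambda\Big\}
\quad\text{satisfies}\quad \mathbb P(\mathcal E'\mid\mathcal E)\to1 .
$$

It suffices to prove the two limits conditionally on an arbitrary sequence of values of $(\mathcal F,\mathbf Z)$ in $\mathcal E'$. This gives convergence uniformly over $\mathcal E'$, and we can then average.

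Along such a sequence, $(\nu_{zy}-\mu_{zy})/\sqrt{\mu_{zy}}\to0$ and $\mu_{zy}\to\infty$. The four counts involve disjoint sets of people, so they are conditionally independent. Each is a sum of independent Bernoulli variables, with variance between $(1-\rho)\nu_{zy}$ and $\nu_{zy}$. The Lindeberg central limit theorem gives

$$
G=\Big(\frac{n_{zy}-\mu_{zy}}{\sqrt{\mu_{zy}}}\Big)_{z,y}\xrightarrow{d}\mathcal N(0,I_4).
$$

In particular, $n_{zy}/\mu_{zy}\to1$ in probability.

Let $c$ be the unit vector with entries $\sqrt{\pi_{zy}}$. Direct calculation gives

$$
\sum_{z,y}\frac{(n_{zy}-n_+\pi_{zy})^2}{\mu_{zy}}=\|G-c\,c^\top G\|^2 .
$$

Along any subsequence on which $c$ converges, the right side tends in distribution to $\chi^2_3$. By compactness of the unit sphere, it does so along the whole sequence. The statistic $Q(\pi)$ is the left side with $n_{zy}$ in place of $\mu_{zy}$ in the denominators, so it has the same limit.

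Similarly, let $c'$ be the unit vector proportional to $\{(-1)^{z+y}\mu_{zy}^{-1/2}\}_{z,y}$. Since $\log(n_{zy}/\mu_{zy})=\{G_{zy}+o_{\mathbb P}(1)\}/\sqrt{\mu_{zy}}$, the studentized log odds ratio equals $c'^\top G+o_{\mathbb P}(1)$. The same subsequence argument gives its standard normal limit.

The coverage statements follow from these limits and Proposition 1. ∎
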